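# Synthesis of Covert Actuator Attackers with a Shorter Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhu and Su reduce covert actuator attacker synthesis for discrete-event systems to Ramadge–Wonham supervisor synthesis. Their reduction takes exponential time in general, and polynomial time if the supervisor observes every attackable event. The general reduction is a rereading of the definitions, so the work lies in the polynomial case. We give a shorter proof of that case. It replaces the analysis of the supervisor's beliefs by one fact: the monitor raises no alarm on an unattacked run. The argument covers both damage goals, as well as attackers that eavesdrop on control commands. Independently, we show that the hypothesis cannot be dropped. Without it, the existence of a successful non-eavesdropping attacker is EXPSPACE-complete for the damage-reachable goal and 2-EXPTIME-complete for the damage-nonblocking goal. This excludes a polynomial-time reduction to the corresponding supervisor synthesis problem on an explicitly given plant.

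**Keywords:** discrete-event systems · supervisory control · actuator attack · partial observation

## 1 Introduction

Attacks on supervised discrete-event systems have been studied both from the defender's side and from the attacker's [1–6]. A covert actuator attacker alters control commands and tries to cause damage without being detected beforehand. The main result of Lin, Zhu and Su [1, Theorems 1–3] is that such attackers are the supervisors of a transformed plant, and that a plant of polynomial size suffices if every attackable event is observable to the supervisor. We reprove this result in full, together with its eavesdropping version [1, Theorems 4–5]. The relation to earlier work is as follows.

1. The models and constructions are those of [1]. Its Theorems 1 and 2 follow at once from the definitions, and we claim no improvement there. Its Theorem 3 removes the exponential-size monitor. That proof uses the fact that each belief determines a single supervisor state, separates two ways in which a belief can become empty, and traces one of them back to an earlier unobservable attack. The intuition that only such attacks mislead the supervisor is thus due to [1]. Our proof needs none of the three steps. It observes that the attacked system performs an unattacked run until it halts, so it applies to every monitor without false alarms.

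2. The closest earlier argument in terms of languages is [2, Lemma 1]. It assumes that all controllable events are observable and invokes normality of the closed-loop language. Normality can fail under the hypothesis of [1], since the supervisor may disable unobservable events that are not attackable. We need only the inclusion in the normality equation that always holds. The later work [5] has no separate monitor, but it defines covertness differently, through a detection state of the supervisor.

3. In [1] it is suggested, without proof, that doubly exponential time is unavoidable in general. We determine the complexity for non-eavesdropping attackers. This is a supplement, and the shorter proof does not use it. The lower bound adapts the secret checking of a tape cell from partial-observation games [7, 8], for which [7] obtains the same two complexity classes. Counting modulo primes is a classical device [9].

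Sections 2 and 3 fix the notation and the model. Section 4 contains the shorter proof, followed by the complexity results. Section 5 treats eavesdropping, and Section 6 concludes.

## 2 Preliminaries

Automata are finite and deterministic, with partial transition functions. All states are marked unless a marked set is specified. We write $L(\cdot)$ and $L_m(\cdot)$ for the closed and marked behaviors, and $\|$ for the synchronous product. A state is *dead* if no transition leaves it. An automaton is *non-blocking* if a marked state can be reached from each reachable state.

A *control constraint* $(\Sigma_c,\Sigma_o)$ lists the controllable and the observable events of an alphabet $\Sigma$. Put $\Sigma_{uo}=\Sigma-\Sigma_o$, and let $\pi$ erase the events of $\Sigma_{uo}$. A *supervisor* over $(\Sigma_c,\Sigma_o)$ is an automaton over $\Sigma$ in which events outside $\Sigma_c$ are defined everywhere and events outside $\Sigma_o$ label only self-loops.

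An instance of *supervisor synthesis* consists of an explicitly given automaton $P$, a set $\mathbf{BAD}$ of its states, and a control constraint. A *solution* is a supervisor $A$ such that $A\|P$ avoids $\mathbf{BAD}$ and meets the chosen goal:

- *nonblocking goal:* $A\|P$ is non-blocking;
- *reachable goal:* $L_m(A\|P)\neq\varnothing$.

Call a string *bad* if it leads $P$ into $\mathbf{BAD}$. By determinism, the solutions for a given constraint depend only on $L(P)$, $L_m(P)$ and the set of bad strings.

## 3 System Setup

### 3.1 Basic Ideas

The attacker decides which attackable events are enabled. This is modeled by first enabling all of them and then letting the attacker disable some, as a supervisor would. A monitor stops the system once the supervisor's observation has no explanation by an unattacked run.

### 3.2 Formal Setup

The following definitions are from [1].

**Plant and Supervisor:** The plant is $G=(Q,\Sigma,\delta,q_0)$, and $S=(X,\Sigma,\zeta,x_0)$ is a supervisor over $(\Sigma_c,\Sigma_o)$. The unattacked behavior is $K=L(S\|G)$.

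**Actuator Attacker:** The attacker can attack $\Sigma_{c,A}\subseteq\Sigma_c$ and observes $\Sigma_{o,A}\subseteq\Sigma_o$. It is an automaton $A$ over $\Sigma$ in which events outside $\Sigma_{c,A}$ are defined everywhere and events outside $\Sigma_{o,A}$ label only self-loops.

**Damage Automaton:** A complete automaton $H=(W,\Sigma,\chi,w_0,W_m)$ marks the damaging strings.

**Monitoring Mechanism:** The monitor $M$, written $P_{\Sigma_o}(S\|G)$ in [1], is the subset construction on $S\|G$. It starts from the unobservable reach of $(x_0,q_0)$. At a nonempty set $D\subseteq X\times Q$ every event is defined. An unobservable event is a self-loop, and an observable event $\sigma$ leads to the unobservable reach of the $\sigma$-successors of $D$. The *alarm* state $\varnothing$ is dead.

As in any subset construction [10], $M$ enters $\varnothing$ exactly when the observation leaves $\pi(K)$. In particular,

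$$M\text{ reads every string of }K\text{ without an alarm.}\tag{1}$$

**Attacked Closed-loop System:** The automaton $S^A$ is $S$ with a new dead state $x_{halt}$ and one new transition for each $x\in X$ and each $\sigma\in\Sigma_{c,A}$ undefined at $x$:

- a) a self-loop at $x$, if $\sigma\in\Sigma_{uo}$;
- b) a transition from $x$ to $x_{halt}$, if $\sigma\in\Sigma_o$.

Despite the notation, $S^A$ does not depend on $A$. The attacked closed-loop system is $G\|S^A\|M\|A$.

**Successful Actuator Attackers:** The attacker $A$ is *covert* if no reachable state $(q,x,D,y,w)$ of $G\|S^A\|M\|A\|H$ satisfies

$$(x=x_{halt}\ \vee\ D=\varnothing)\ \wedge\ w\notin W_m.\tag{2}$$

A covert attacker is *damage-nonblocking* if this product is non-blocking, and *damage-reachable* if its marked behavior is nonempty. It is *successful* if it meets the chosen goal.

## 4 Synthesis of Non-eavesdropping Actuator Attackers

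Define

$$P=G\|S^A\|M\|H,\qquad P_0=G\|S^A\|H.$$

Let $\mathbf{BAD}$ consist of the states of $P$ that satisfy (2). Let $\mathbf{BAD}_0$ consist of the states $(q,x_{halt},w)$ of $P_0$ with $w\notin W_m$.

**Theorem 1** ([1, Theorems 1–3]). *Fix either goal and the control constraint $(\Sigma_{c,A},\Sigma_{o,A})$.*

1. *The successful attackers are exactly the solutions of $(P,\mathbf{BAD})$.*
2. *If $\Sigma_{uo}\cap\Sigma_{c,A}=\varnothing$, they are exactly the solutions of $(P_0,\mathbf{BAD}_0)$, an instance computable in polynomial time.*

*Proof.* Attackers and supervisors over $(\Sigma_{c,A},\Sigma_{o,A})$ are the same automata, and $A\|P$ is the product that defines success, with its factors reordered. This gives part 1.

For part 2, rule a) adds nothing, so every new transition of $S^A$ enters the dead state $x_{halt}$. Hence

$$\text{every string of }L(P_0)\text{ that does not end in }x_{halt}\text{ lies in }K.\tag{3}$$

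By (1), the monitor can therefore raise an alarm only on a string that ends in $x_{halt}$, where the system stops anyway. Since $M$ blocks no event before an alarm, $L(P)=L(P_0)$, and the alternative $D=\varnothing$ in (2) is redundant. Marking is decided by $H$ alone. The two instances thus have the same strings, marked strings and bad strings, and so the same solutions. Finally, $P_0$ is a product with $|Q|(|X|+1)|W|$ states. ∎

**Remark 1.** The proof never looks inside a state of $M$. It works for any monitor that satisfies (1) and blocks nothing before its alarm, even one that sees all events and has infinite memory. It also makes no use of the controllability and observability constraints on $S$.

**Remark 2.** The hypothesis of part 2 can be weakened to

$$K(\Sigma_{uo}\cap\Sigma_{c,A})\cap L(G)\subseteq K.$$

Under this condition, the first new transition of $S^A$ along a run of $P_0$ cannot be of type a), so (3) still holds.

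The proof of the main theorem is now complete. The rest of this section concerns the cost of synthesis and the need for a hypothesis in part 2.

**Upper Bounds:** For the nonblocking goal we use the result of Yin and Lafortune [11]: one can decide whether a safe non-blocking partial-observation supervisor exists, and construct one if so, in time exponential in the size of the instance. The reachable goal is easier.

**Proposition 1.** *For supervisor synthesis with the reachable goal, existence of a solution is decidable in polynomial space. A solution, if there is one, can be constructed in exponential time.*

*Proof.* Let $Z$ be the set of states from which a possibly empty uncontrollable string reaches $\mathbf{BAD}$. No solution allows a visit to $Z$.

Guess a sequence $\gamma_0,\sigma_1,\gamma_1,\dots,\sigma_\ell,\gamma_\ell$. Here each $\gamma_i$ is a set of enabled events containing all uncontrollable ones, and $\sigma_{i+1}\in\gamma_i$ is observable. Let $E_i$ be the set of states reachable under these decisions with observation $\sigma_1\cdots\sigma_i$. Accept if no $E_i$ meets $Z$ or has a $\gamma_i$-transition into $Z$, and $E_\ell$ contains a marked state.

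A solution supplies an accepted sequence along any marked string of its closed loop. Conversely, an accepted sequence gives a solution: follow it, and disable all controllable events once the observation leaves it.

Only the current pair $(E_i,\gamma_i)$ must be stored. Savitch's theorem [10] gives the space bound, and graph search on these pairs gives the time bound. ∎

Combining these bounds with Theorem 1 recovers [1, Corollary 1].

**Corollary 1.** *If $\Sigma_{uo}\cap\Sigma_{c,A}=\varnothing$, attacker synthesis takes at most exponential time for either goal.*

**Lower Bounds:** One unobservable attackable event already rules out a polynomial reduction.

**Theorem 2.** *Existence of a successful non-eavesdropping attacker is EXPSPACE-complete for the damage-reachable goal and 2-EXPTIME-complete for the damage-nonblocking goal. Hardness holds even if $S$ has one state and $|\Sigma_{uo}\cap\Sigma_{c,A}|=1$. Neither problem reduces in polynomial time to the corresponding supervisor synthesis problem of Section 2.*

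*Proof.* The plant $P$ has exponential size, so membership follows from Theorem 1 and the upper bounds above. Given hardness, a polynomial reduction would imply EXPSPACE = PSPACE or 2-EXPTIME = EXPTIME, contrary to the hierarchy theorems [10]. It remains to prove hardness.

*Machines.* Let $n$ be given in unary, and let $N=p_1\cdots p_n\ge 2^n$ be the product of the first $n$ primes. These primes are polynomially bounded in $n$. Consider a machine with a circular tape of $N$ cells, initially blank, whose head advances one cell per step.

An instruction $\tau=(r,a,a',r^0,r^1)$ is applicable in control state $r$ when the head reads $a$. It writes $a'$. An opponent then picks a bit $b$, and the control state becomes $r^b$. The accepting state $f$ has no instructions. We assume that there is no infinite computation.

Deciding whether some computation reaches $f$ is EXPSPACE-hard. Deciding whether the player choosing instructions can force $f$ is 2-EXPTIME-hard, because alternating exponential space equals 2-EXPTIME [12]. Indeed, take an exponential-space Turing machine, clocked so that all its branches halt. The circular machine writes the input from its finite control and simulates each move by one revolution, buffering a symbol to handle left moves. The opponent's bits resolve universal branching.

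*Describing computations.* Let $I$ contain a plain letter $\tau$ and a *flagged* letter $\tau^\#$ for each instruction. Put $\Delta=I\cup\{0,1,m\}$. An automaton $B$ over $\Delta$ follows the finite control from its initial state and ignores the tape. For each instruction $\tau=(r,a,a',r^0,r^1)$, it has an extra state $[\tau]$ and transitions

$$r\xrightarrow{\ \tau,\ \tau^\#\ }[\tau],\qquad [\tau]\xrightarrow{\ m\ }[\tau],\qquad [\tau]\xrightarrow{\ b\ }r^b\quad(b=0,1).$$

The letters of $I$ in a string are its *steps*, numbered from 1. Call $s\in L(B)$ *faithful* if:

- the flagged steps are exactly those whose number is a multiple of $N$;
- each step $t\le N$ reads a blank;
- each step $t>N$ reads the symbol written by step $t-N$.

Faithful strings describe exactly the genuine, possibly unfinished, computations.

*Tests.* For a string ending in a state $[\tau]$, let $t$ be its number of steps. Let $t'$ be the number of steps before its last $m$, with $t'=0$ if there is no $m$. Consider the following $n+3$ tests.

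1. One test for each $i$: step $t$ is not flagged, or $p_i\mid t$.
2. Step $t$ is flagged, or $p_i\nmid t$ for some $i$.
3. An earlier step is flagged, or step $t$ reads a blank.
4. Either $t'=0$, or the number of flagged steps in $(t',t]$ differs from one, or $p_i\nmid t-t'$ for some $i$, or step $t$ reads the symbol written by step $t'$.

Each test is a disjunction of at most $n+3$ conditions. Each condition is recognized by a complete automaton over $\Delta$ of polynomial size, which stores only a residue, a count capped at two, or a bounded number of letters. Give each test its own copies of these automata, so that a string passes it iff one of them accepts.

Tests 1 and 2 say that step $t$ is flagged iff $N\mid t$. When all flags are correct, test 3 demands a blank exactly for $t\le N$. Also, the first three alternatives of test 4 then all fail exactly when $t'=t-N\ge1$.

*The instance.* The plant $G$ is the disjoint union of $B$, the test automata, an initial state $q_0$ and a state $z$. Add the following transitions on new events.

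- From $q_0$, an event $u$ enters the initial state of $B$, and an event $v$ enters $z$. For each test automaton $C$, an event $v_C$ leads from $q_0$ to the initial state of $C$.
- For each test $j$, an event $c_j$ leads to $z$ from every state $[\tau]$ and from the accepting states of the automata of test $j$.
- For the nonblocking goal only, $u$ also leads to $f$ from $z$ and from every state of every test automaton.

The automaton $H$ is $G$ completed by a sink, with only $f$ marked. The one-state supervisor $S$ disables only $u$. Set

$$\Sigma_c=\Sigma_{c,A}=I\cup\{u\},\qquad \Sigma_o=\Delta\cup\{c_j\}_j,\qquad \Sigma_{o,A}=I\cup\{0,1\}.$$

This instance is computable in polynomial time, and $\Sigma_{uo}\cap\Sigma_{c,A}=\{u\}$.

The state $x_{halt}$ is unreachable. The language $\pi(K)$ consists of $\Delta^*$ and the strings $sc_j$ such that an automaton of test $j$ accepts $s$. Hence the bad strings are exactly the strings $usc_j$ in which $s\in L(B)$ ends in some $[\tau]$ and fails test $j$.

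*Covertness means faithfulness.* A successful attacker must enable $u$ initially. Otherwise $f$ is unreachable in the instance for the reachable goal, and the string $v$ leads to an unmarked deadlock in the instance for the nonblocking goal.

An attacker $A$ that enables $u$ initially is covert iff all strings of $L(A)\cap L(B)$ are faithful. In one direction, faithful strings ending in a state $[\tau]$ pass every test. For the other, suppose $A$ is covert. It cannot disable any $c_j$, so the tests hold after every step. Tests 1–3 give the first two conditions of faithfulness. For a step $t>N$, take the prefix ending at that step, delete all occurrences of $m$, and insert one just after step $t-N$. Since $A$ can neither observe nor disable $m$, the result is still in $L(A)\cap L(B)$. Test 4 gives the third condition.

*The two goals.* A damage-reachable attacker therefore yields a computation reaching $f$. Conversely, suppose such a computation exists. Let the attacker store the machine's configuration, including the head position, and ignore bits that arrive out of turn. It always enables $u$, and it enables exactly the applicable instructions, correctly flagged. This attacker is covert and damage-reachable.

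A damage-nonblocking attacker must enable an instruction whenever the run is in a control state of $B$ other than $f$. That instruction is applicable by faithfulness, and neither bit can be disabled. As all computations are finite, these choices force $f$.

Conversely, suppose $f$ can be forced. As in any finite reachability game, there is a winning strategy that depends only on the configuration. Restrict the attacker above to the instructions of this strategy. It remains covert. Every run inside $B$ extends to $f$ by the strategy, and every other run extends to $f$ by $u$ or $vu$. The attacker is thus damage-nonblocking. ∎

## 5 Synthesis of Eavesdropping Actuator Attackers

Following [1], let $\Gamma(x)$ be the set of events defined at $x\in X$. Treat the commands in $\Gamma=\{\Gamma(x)\mid x\in X\}$ as new events. Commands that $S$ never issues are omitted; they can be restored as self-loops of the attacker.

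The bipartite supervisor $BT(S)$ has states $x$ and $x_{com}$ for each $x\in X$, and starts in $(x_0)_{com}$. The event $\Gamma(x)$ leads from $x_{com}$ to $x$. Unobservable transitions of $S$ are kept, and each observable transition into a state $x'$ is redirected to $x'_{com}$. Adding $x_{halt}$ and applying rules a) and b) at the states of $X$ gives $BT(S)^A$.

An eavesdropping attacker is an attacker over $\Sigma\cup\Gamma$ that attacks $\Sigma_{c,A}$ and observes $\Sigma_{o,A}\cup\Gamma$. Its success is defined as in Section 3, with $BT(S)^A$ in place of $S^A$.

**Theorem 3.** *Both parts of Theorem 1 hold for eavesdropping attackers, with $BT(S)^A$ in place of $S^A$ and with control constraint $(\Sigma_{c,A},\Sigma_{o,A}\cup\Gamma)$.*

*Proof.* Part 1 is again a reordering of factors.

For part 2, rule a) adds nothing, so a run of $BT(S)^A$ that does not end in $x_{halt}$ is a run of $BT(S)$. Erasing its commands and identifying $x_{com}$ with $x$ gives a run of $S$. Thus (3) holds after commands are erased. Since $G$, $M$ and $H$ do not move on commands, the rest of the proof of Theorem 1 applies unchanged. The new $P_0$ has $|Q|(2|X|+1)|W|$ states and at most $|\Sigma|+|X|$ events. ∎

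Part 1 is [1, Theorems 4–5]. Part 2 is asserted in [1] without a separate proof.

## 6 Discussions and Conclusions

The polynomial reduction of [1] follows from two facts. If all attackable events are observable, the attacked system stays within its unattacked behavior until it halts. On that behavior the monitor is silent. Theorem 2 shows that no construction extends the polynomial bound to all instances. Two questions are not addressed here.

**Better-informed Attackers:** The lower bound relies on the attacker not seeing the event $m$, which the supervisor observes. As given, it covers neither $\Sigma_{o,A}=\Sigma_o$ nor eavesdropping attackers.

**Sensor Attacks:** Altered readings can take the system outside $K$ without halting it. Removing the monitor in that setting would require a substitute for (3).
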